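# What Does LIME See When the Shape Can Bend?

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME for images is known to explain the detector of one fixed shape correctly. We ask what it does when the model accepts every deformation of a shape, for instance any bright curve crossing a rectangle. LIME removes each superpixel with probability 1/2, and superpixels generically meet three at a time, so its perturbed images are samples of self-dual planar percolation. With $d$ hexagonal superpixels, the limit explanation of the curve detector is $d^{-5/8}\rho^{3/4}$ up to a constant, where $\rho$ is the conformal radius.

We then determine what the user is shown. With $n\sim t\,d^{5/4}/\log d$ samples, the highlighted superpixels are asymptotically independent points with density proportional to $\exp(c\sqrt t\,\rho^{3/4})$. This follows from a softmax law for LIME's display, which we prove for general bounded models and nearly linear sample sizes. We also locate a transition at bandwidth $d^{-5/16}$. Finally, for arbitrary generic segmentations, we show that LIME explains an object counter essentially by counting the neighbours of each superpixel.

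## 1. Introduction

Many visual concepts are not tied to fixed pixels. A road joins two places whatever route it takes, and a cell counts once whatever its outline. Recognizing such properties is an old test for vision models (Minsky and Papert, 1969) and remains a benchmark for neural networks (Linsley et al., 2018).

LIME (Ribeiro et al., 2016) explains a prediction by hiding random superpixels, fitting a linear surrogate to the responses, and highlighting the few superpixels with the largest coefficients. Garreau and Mardaoui (2021) computed its limit explanation for the detector of a *fixed* shape. At large bandwidth, the superpixels meeting the shape receive equal coefficients and the others receive none.

Our question is what remains of this picture when the shape may deform. Which superpixels does LIME highlight, and how many samples does it need? No superpixel is indispensable any more, and the answer depends on the large-scale geometry of LIME's random masks.

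**Contributions.**

- For any bounded model, we give a **uniform expansion of the empirical coefficients**, valid once $n\gg d\log^3 d$.
- When the limit coefficients differ by less than the sampling noise, **the highlighted superpixels are independent draws from a softmax** of these coefficients, with an explicit temperature.
- For every generic segmentation, **horizontal and vertical curve detectors get the same explanation**, and an object counter gets the coefficients $(4-\deg_j)/8$, both up to explicit errors.
- For hexagonal superpixels, we obtain the **limit law of the display** for the curve detector. It is uniform over the image if $n\ll d^{5/4}/\log d$, and concentrates at one point if $n\gg d^{5/4}/\log d$.
- This explanation is unaffected by bandwidths $\nu\gg d^{-5/16}$, and **disappears below this scale**.

**Related work.** The concentration bound of Garreau and Mardaoui (2021) requires $n$ of order at least $d^7$. Tan et al. (2023) give further concentration bounds and absorb exponential weights into a biased sampling law. We adapt that idea to the cosine weights. Rashid et al. (2024) observe that nearly all masks hide about half of the superpixels, and Zhou et al. (2021) stabilize feature selection with a central limit theorem. To our knowledge, neither the law of the display for growing $d$ nor the link with percolation has been studied.

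For misspecified least squares with general designs, Gaussian approximations are known for $n\gg d^2$ (Kuchibhotla et al., 2020), and for $n\gg d^{3/2}$ after a bias correction (Chang et al., 2023), up to logarithms. Our transition occurs below both ranges, and we use the structure of LIME's design to reach it.

The percolation inputs are not ours. The explicit pivotal probability is due to Camia and Feng (2024), following Garban et al. (2013) and Zhan (2020), and its sharp normalization is due to Du et al. (2022). That crossings are nearly uncorrelated with linear functions goes back to Benjamini et al. (1999).

**Organization of the paper.** Section 2 sets up the correspondence with percolation. Section 3 contains the results for general models, and Section 4 treats deformable shapes. Section 5 compares LIME with integrated gradients. Longer proofs are in the supplementary material.

## 2. LIME as a Percolation Model

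### 2.1. Sampling and Surrogate Model

An image $\xi$ on the unit square is split into superpixels $J_1,\dots,J_d$. A mask $z\in\{0,1\}^d$ defines an image $x(z)$, equal to $\xi$ on $J_j$ if $z_j=1$ (*on*) and to a replacement image otherwise (*off*). We write $f(z)$ for $f(x(z))$.

Let $\mathbb P_p$ be the law of i.i.d. Bernoulli$(p)$ coordinates, and omit the index when $p=1/2$. With $|z|=\sum_j z_j$, the default weight at bandwidth $\nu$ is

$$\pi(z)=\exp\Big(-\frac{(1-\sqrt{|z|/d})^2}{2\nu^2}\Big),\qquad\text{and we set}\quad w=\frac{\pi}{\mathbb E\pi}.$$

LIME draws $z^{(1)},\dots,z^{(n)}$ from $\mathbb P$ and fits an affine function of $z$ to the values $f(z^{(i)})$ by $\pi$-weighted least squares. We denote the slopes by $\hat\beta\in\mathbb R^d$, and those of the population problem by $\beta^f$. As in Garreau and Mardaoui (2021), there is no ridge penalty (see Remark 1).

The *weighted residual* $s(z)$ is $w(z)$ times the difference between $f(z)$ and the population surrogate. We put $\sigma^2=\mathbb E s^2$. The *display* is the list $\hat\jmath_1,\dots,\hat\jmath_k$ of the indices of the $k$ largest coordinates of $\hat\beta$, in decreasing order. The number $k$ is fixed, usually at five.

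### 2.2. Superpixels

We view superpixels as simple polygons. Let $R$ be a rectangle that is a union of superpixels. We call its segmentation *generic* if any two of its superpixels are disjoint or meet along a single arc of positive length, and each corner of $R$ lies in only one of them. A brick wall is generic, and a square grid is not.

Generic superpixels meet at most three at a time, so their adjacency graph is a triangulation. A mask is a site percolation configuration on this graph, and $p=1/2$ is the self-dual point.

### 2.3. Weights

Let $\Delta_jf=f|_{z_j=1}-f|_{z_j=0}$ and $I_j(p)=\mathbb E_p\Delta_jf$, with $I_j=I_j(1/2)$. If $f$ is Boolean and nondecreasing in $z$, then $I_j(p)$ is the probability that $j$ is *pivotal*.

Set $\gamma=1/(\nu^2d)$, and let $p_\nu\in(1/2,1)$ be the solution of

$$\log\frac{p}{1-p}=\frac\gamma2\,(p^{-1/2}-1).$$

Then $p_\nu-\frac12\sim\frac{\sqrt2-1}{8}\gamma$ as $\gamma\to0$.

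**Proposition 1 (Effect of the weights).**

*(a) There are absolute constants $\gamma_0,C$ such that, for $\gamma\le\gamma_0$ and any model,*

$$\|\beta^f-I(p_\nu)\|\le C\gamma\sqrt{\operatorname{Var}_{p_\nu}f}.$$

*(b) For fixed $\nu$ and large $d$, $\|\beta^f-I\|\le C_\nu\sqrt{\operatorname{Var}(f)/d}$. If $f$ is Boolean and nondecreasing, then also*

$$|\beta_j^f-I_j|\le C_\nu\big(\sqrt{I_j/d}+1/d\big)\quad\text{for all }j.$$

Thus the weights mainly shift the percolation parameter, and only slightly. With the default $\nu=0.25$ and $d=100$, $p_\nu$ is about $0.508$.

## 3. Main Results

In this section no geometry is needed. The model, the image and the segmentation may all depend on $d$.

**Assumption 1.** We have $d\to\infty$, $\nu$ is fixed, $|f|\le1$, $n/(d\log^3d)\to\infty$, and $\log n=O(\log d)$.

### 3.1. Expansion of $\hat\beta$

**Theorem 1 (Uniform expansion).** *Under Assumption 1,*

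$$\max_{j\le d}\Big|\hat\beta_j-\beta_j^f-\frac2n\sum_{i=1}^ns(z^{(i)})(2z_j^{(i)}-1)\Big|=O_{\mathbb P}\Big(\frac{\sqrt d\log d}{n}+\frac1{\sqrt{nd}}\Big).$$

*Moreover, $\|\hat\beta-\beta^f\|^2=(4\sigma^2+o_{\mathbb P}(1))\,d/n$.*

The remainder is $o_{\mathbb P}(1/\sqrt{n\log d})$. This is smaller than the gaps between the largest noise terms, so the expansion is accurate enough to identify the display.

### 3.2. Law of the Display

Define

$$\kappa=\frac1\sigma\sqrt{\frac{n\log d}{2}},\qquad Q(j)=\frac{\exp(\kappa\beta_j^f)}{\sum_{l=1}^d\exp(\kappa\beta_l^f)}.$$

**Theorem 2 (Softmax law).** *Under Assumption 1, suppose that $\liminf\sigma>0$ and $\sqrt n\,(\max_j\beta_j^f-\min_j\beta_j^f)\to0$. Then*

$$\sup_{A_1,\dots,A_k\subseteq\{1,\dots,d\}}\Big|\mathbb P(\hat\jmath_1\in A_1,\dots,\hat\jmath_k\in A_k)-\prod_{l=1}^kQ(A_l)\Big|\to0.$$

*In particular, with probability tending to one, two independent runs highlight no common superpixel.*

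Under this hypothesis, every difference between two limit coefficients is negligible compared with the sampling noise. The display can still be informative, because $\kappa$ carries an extra factor $\sqrt{\log d}$.

## 4. Explanations for Deformable Shapes

Fix a threshold $\tau\in(0,1)$ and a rectangle $R$ with sides parallel to those of the image. We assume that $\xi>\tau$ on $R$ and use zero replacement. The bright part of $R$ in $x(z)$ is then the union of its on superpixels.

The *curve detector* is a maximum of fixed shape detectors:

$$f_\leftrightarrow(x)=\max_{\mathcal S}\prod_{u\in\mathcal S}\mathbf 1_{x_u>\tau},$$

where $\mathcal S$ ranges over the curves in $R$ joining its left and right sides. We define $f_\updownarrow$ likewise with the top and bottom sides. The *object counter* $f_\#(x)$ is the number of bright connected components in $R$.

### 4.1. Arbitrary Segmentations

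**Proposition 2 (Direction is invisible).** *For every generic segmentation, $f_\leftrightarrow$ and $f_\updownarrow$ have the same vector $I$. At fixed $\nu$ and large $d$, their $j$th limit coefficients differ by at most $C_\nu(\sqrt{I_j/d}+1/d)$.*

The difference is negligible for every coefficient much larger than $1/d$, even if the superpixels are very elongated. The same duality explains why both players of random-turn Hex want the same cell (Peres et al., 2007).

For the counter, call a superpixel of $R$ *inner* if it does not touch $\partial R$, and let $d_\partial$ be the number of superpixels of $R$ that do. Let $\deg_j$ be the number of neighbours of $J_j$ in $R$, and $\deg_{\max}$ its maximum.

**Proposition 3 (Object counter).** *For fixed $\nu$, large $d$ and every generic segmentation,*

$$\sum_{j\text{ inner}}\Big|\beta_j^{f_\#}-\frac{4-\deg_j}{8}\Big|\le C_\nu\sqrt{(d_\partial+\deg_{\max})\,d\log d}.$$

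If $R$ is the whole image and $d_\partial+\deg_{\max}=O(\sqrt d)$, the average error is $O(d^{-1/4}\sqrt{\log d})$. So the explanation of this nonlocal model is essentially a local statistic of the segmentation. The proof combines the matching relation of Sykes and Essam (1964) with an argument of Aizenman et al. (1987).

### 4.2. Hexagonal Superpixels

From now on the superpixels are the hexagonal cells of the lattice $h(\mathbb Z+e^{i\pi/3}\mathbb Z)$, with centres $c_j$ in the unit square. Thus $d\sim2/(\sqrt3h^2)$. We discretize $R$ and its four sides using the cells whose centres lie in $R$.

Let $\rho(u)$ be the conformal radius of $R$ at an interior point $u$, that is, $|\varphi'(0)|$ for a conformal map $\varphi$ from the unit disc onto the interior of $R$ with $\varphi(0)=u$. Put $\rho=0$ elsewhere. Let $q\in(0,1)$ be the limit of $\mathbb Ef_\leftrightarrow$, given by Cardy's formula.

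**Proposition 4 (Limit explanation).** *Let $f=f_\leftrightarrow$ and fix $\nu$. There is $K>0$, depending only on $R$, such that*

$$\max_{j\le d}\big|d^{5/8}\beta_j^f-K\rho(c_j)^{3/4}\big|\to0.$$

*Moreover, $\sigma^2\to q(1-q)$, and $\rho$ has its unique maximum at the centre of $R$.*

This is the formula of Camia and Feng (2024), specialized to a rectangle and carried over to LIME's weights. It shows that LIME has a centre bias even when $R$ is uniformly bright. It also gives $\|\beta^f\|^2\asymp d^{-1/4}$, so the surrogate explains a vanishing share of the variance.

**Theorem 3 (What LIME highlights).** *Let $f=f_\leftrightarrow$, let Assumption 1 hold, and suppose that $n\log d/d^{5/4}\to t\in[0,\infty]$.*

*(a) If $t<\infty$, the points $c_{\hat\jmath_1},\dots,c_{\hat\jmath_k}$ converge in law to $k$ independent points of the unit square, with density proportional to*

$$\exp\Big(K\sqrt{\frac{t}{2q(1-q)}}\;\rho(u)^{3/4}\Big).$$

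*(b) If $t=\infty$, they all converge in probability to the centre of $R$.*

*(c) In both cases,*

$$\frac{\|\hat\beta-\beta^f\|^2}{\|\beta^f\|^2}=(1+o_{\mathbb P}(1))\,\frac{4q(1-q)}{K^2\int\rho^{3/2}}\cdot\frac{d^{5/4}}{n}.$$

There are therefore three regimes.

1. If $n\ll d^{5/4}/\log d$, **the display is uniform over the image**, including the background that the model never reads. This happens although $\|\hat\beta-\beta^f\|\to0$ in probability.
2. If $d^{5/4}/\log d\ll n\ll d^{5/4}$, **independent runs highlight the same place but share no superpixel**. Their Jaccard index is zero although their displays look alike.
3. If $n\gg d^{5/4}$, the whole vector of coefficients is accurate in relative norm.

### 4.3. Influence of the Bandwidth

**Theorem 4 (Critical bandwidth).** *Let $f=f_\leftrightarrow$, and let $\nu$ depend on $d$ with $\nu^2d\to\infty$.*

*(a) If $\nu d^{5/16}\to\infty$, then $\|\beta^f-I\|/\|I\|\to0$.*

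*(b) If $\nu d^{5/16}\to0$, then $\|\beta^f\|/\|I\|\to0$.*

In case (b), the weights move $p_\nu$ out of the critical window, and nearly all the weight falls on masks that contain a crossing. Yet $p_\nu\to1/2$ throughout. The explanation therefore disappears while the weighted masks still hide about half of the image.

## 5. Comparison with Integrated Gradients

Garreau and Mardaoui (2021) found experimentally that LIME resembles integrated gradients (Sundararajan et al., 2017) summed over superpixels. The curve detector has no useful gradient, but it has a natural Lipschitz version,

$$F(x)=\max_{\mathcal S}\min_{u\in\mathcal S}x_u.$$

Here curves are chains of pixels, and the pixels are fine enough to reproduce the adjacency of the superpixels. Being a maximum of minima, $F$ is computed by a ReLU network.

**Proposition 5 (Bottleneck versus centre).** *Suppose that the pixel values of $\xi$ in $R$ are distinct and lie in $[1-1/d,1]$. Let $u^*$ be the pixel of $R$ with $\xi_{u^*}=F(\xi)$. The integrated gradients of $F$ vanish except at $u^*$, while Proposition 4 and Theorem 3 hold for $F$ unchanged.*

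*Proof.* For $\alpha\in(0,1]$, the pixels of $R$ are ordered in the same way in $\xi$ and in any image close to $\alpha\xi$. So $F(x)=x_{u^*}$ near $\alpha\xi$, which proves the first claim.

On every mask, $|F-f_\leftrightarrow|\le1/d$. Least squares is a contraction in $L^2(w\,\mathbb P)$, and $w$ is bounded above and below. Hence the limit coefficients and $\sigma$ change by $O(1/d)$. This preserves Proposition 4, which is the only property of the model, apart from boundedness, used to prove Theorem 3. ∎

By darkening a vertical line of pixels, one of them slightly less than the others, we can place $u^*$ anywhere inside $R$. Integrated gradients follow this imperceptible change, and the limit law of LIME's display does not.

## 6. Conclusion

For deformable shapes, LIME's explanation is governed by the percolation that its own sampling creates. This determines the heat map, the number of samples needed, and the range of useful bandwidths.

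Our results are asymptotic, and we make no quantitative claim for $d$ near $100$. Theorems 1 and 2 hold for any segmentation and Propositions 2 and 3 for any generic one, but the exponents are proved only for hexagons. Natural next steps are to extend them to irregular superpixels, and to describe the explanation when $\nu\asymp d^{-5/16}$.

## References

- M. Aizenman, H. Kesten, C. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.*, 1987.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- F. Camia, Y. Feng. Conformally covariant probabilities, operator product expansions, and logarithmic correlations in two-dimensional critical percolation. arXiv:2407.04246, 2024.
- W. Chang, A. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
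- V. Chernozhukov, D. Chetverikov, K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 2017.
- H. Du, Y. Gao, X. Li, Z. Zhuang. Sharp asymptotics for arm probabilities in critical planar percolation. arXiv:2205.15901, 2022.
- C. Garban, G. Pete, O. Schramm. Pivotal, cluster, and interface measures for critical planar percolation. *J. Amer. Math. Soc.*, 2013.
- C. Garban, J. Steif. *Noise Sensitivity of Boolean Functions and Percolation*. Cambridge, 2014.
- D. Garreau, D. Mardaoui. What does LIME really see in images? *ICML*, 2021.
- H. Kesten. Scaling relations for 2D-percolation. *Comm. Math. Phys.*, 1987.
- A. Kuchibhotla, A. Rinaldo, L. Wasserman. Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. Preprint, 2020.
- M. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
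- D. Linsley, J. Kim, V. Veerabadran, C. Windolf, T. Serre. Learning long-range spatial dependencies with horizontal gated recurrent units. *NeurIPS*, 2018.
- J.-L. Marichal, P. Mathonet. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European J. Oper. Res.*, 2011.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- P. Nolin. Near-critical percolation in two dimensions. *Electron. J. Probab.*, 2008.
- Y. Peres, O. Schramm, S. Sheffield, D. Wilson. Random-turn Hex and other selection games. *Amer. Math. Monthly*, 2007.
- M. Rashid, E. Amparore, E. Ferrari, D. Verda. Using stratified sampling to improve LIME image explanations. arXiv:2403.17742, 2024.
- M. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.
- S. Smirnov. Critical percolation in the plane. *C. R. Acad. Sci. Paris*, 2001.
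- S. Smirnov, W. Werner. Critical exponents for two-dimensional percolation. *Math. Res. Lett.*, 2001.
- M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.
- M. Sykes, J. Essam. Exact critical percolation probabilities for site and bond problems in two dimensions. *J. Math. Phys.*, 1964.
- Z. Tan, Y. Tian, J. Li. GLIME: general, stable and local LIME explanation. *NeurIPS*, 2023.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- W. Werner. Lectures on two-dimensional critical percolation. *IAS/Park City Math. Series*, 2009.
- D. Zhan. Two-curve Green's function for 2-SLE: the interior case. arXiv:1806.09663, 2020 version.
- Z. Zhou, G. Hooker, F. Wang. S-LIME: stabilized-LIME for model explanation. *KDD*, 2021.

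---

# Supplementary Material

## Organization of the supplementary material

Section A treats the weights. Sections B and C prove Theorems 1 and 2. Sections D and E treat generic and hexagonal segmentations. The results quoted from the literature are stated in Section F as (T1)–(T5) and (P1)–(P3).

The positive constants $c,C$ may change from line to line. They may depend on $\nu$ when it is fixed, on the bound for $\log n/\log d$, and in Section E on $R$.

## A. Study of the weights

**Lemma 1.** *For fixed $\nu$, we have $c\le w\le C$, and $\sqrt d\,(w-1)$ has sub-Gaussian norm at most $C$.*

*Proof.* We have $e^{-1/(2\nu^2)}\le\pi\le1$. With $y=|z|/d$, the weight is a Lipschitz function of $\sqrt y$, and $|\sqrt y-\sqrt{1/2}|\le\sqrt2\,|y-1/2|$. Apply Hoeffding's inequality, then centre. ∎

**Lemma 2.** *Let $p\in[1/2,3/4]$ and $\tilde w\ge0$. Suppose that $\delta=\|\tilde w-1\|_{L^4(\mathbb P_p)}$ is below a small absolute constant. Then the least-squares slopes of $f$ under $\tilde w\,\mathbb P_p$ are within $C\delta\sqrt{\operatorname{Var}_pf}$ of $I(p)$ in Euclidean norm.*

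*Proof.* Let $\chi$ be the vector with coordinates $1$ and $(z_j-p)/\sqrt{p(1-p)}$. These are orthonormal, and $\|\langle e,\chi\rangle\|_4\le C$ for unit vectors $e$. By orthonormality, the unweighted slopes are $I(p)$, a classical fact (see Marichal and Mathonet, 2011). Let $r$ be the unweighted residual, so that $\|r\|_2^2\le\operatorname{Var}_pf$.

In the basis $\chi$, the weighted and unweighted solutions differ by

$$\mathbb E_p[\tilde w\chi\chi^\top]^{-1}\,\mathbb E_p[(\tilde w-1)r\chi].$$

By Hölder's inequality, the matrix $\mathbb E_p[\tilde w\chi\chi^\top]$ is within $C\delta\le1/2$ of the identity in operator norm, and the vector has norm at most $C\delta\|r\|_2$. ∎

**Proof of Proposition 1.** Write $p=p_\nu$, $y=|z|/d$ and $\phi(y)=-(1-\sqrt y)^2/2$. Then $\pi=e^{\gamma d\phi(y)}$. The definition of $p$ gives $\mathbb P_p(z)\propto e^{\gamma d\phi'(p)y}$. Hence $\pi\,\mathbb P\propto\tilde w\,\mathbb P_p$, where

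$$\log\tilde w=\gamma d\,[\phi(y)-\phi(p)-\phi'(p)(y-p)]=-\gamma d\,\frac{(\sqrt y-\sqrt p)^2}{2\sqrt p}.$$

It follows that $0\le1-\tilde w\le\sqrt2\,\gamma d(y-p)^2$, so $\|\tilde w-1\|_{L^4(\mathbb P_p)}\le C\gamma$. Lemma 2 gives (a).

The first bound in (b) follows from Lemmas 1 and 2 with $p=1/2$. For the second, the likelihood ratio of $\mathbb P_{p_\nu}$ to $\mathbb P$ has variance $(1+(2p_\nu-1)^2)^d-1\le C/d$. Since $\Delta_jf\in\{0,1\}$, Cauchy–Schwarz gives $|I_j(p_\nu)-I_j|\le C\sqrt{I_j/d}$. Combine this with (a). ∎

## B. Study of $\hat\beta$

We prove Theorem 1. Put $v=(1,2z_1-1,\dots,2z_d-1)$, indexed from $0$. Write the population and empirical surrogates as $\langle\theta,v\rangle$ and $\langle\hat\theta,v\rangle$, so that $\beta_j^f=2\theta_j$ and $\hat\beta_j=2\hat\theta_j$.

The normal equations read $\mathbb E[sv]=0$. Also $\|\theta\|^2\le C\,\mathbb E[w\langle\theta,v\rangle^2]\le C\,\mathbb E[wf^2]\le C$. Therefore $s$ has bounded sub-Gaussian norm, and $\operatorname{Cov}(sv)\preceq C\,\mathrm{Id}$ by Cauchy–Schwarz.

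Define

$$g=\frac1n\sum_is^{(i)}v^{(i)},\qquad\hat\Sigma=\frac1n\sum_iv^{(i)}v^{(i)\top},\qquad\hat\Sigma_w=\frac1n\sum_iw^{(i)}v^{(i)}v^{(i)\top}.$$

Then $\hat\theta-\theta=\hat\Sigma_w^{-1}g$ and $\|g\|=O_{\mathbb P}(\sqrt{d/n})$.

Multiplying each $v^{(i)}$ by an independent sign makes its coordinates i.i.d. signs and does not change $v^{(i)}v^{(i)\top}$. So (T1) gives $\|\hat\Sigma-\mathrm{Id}\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-d}$. We also have $\hat\Sigma_w\succeq c\hat\Sigma$.

### B.1. Removing the weights from the Gram matrix

Let $D=\hat\Sigma_w-\hat\Sigma$. The diagonal of $\mathbb ED$ is zero, and the products $v_jv_l$ with $j<l$ are orthonormal. Bessel's inequality gives

$$\|\mathbb ED\|_F^2\le2\operatorname{Var}w\le C/d,\qquad\text{hence}\qquad\mathbb E\|(\mathbb ED)g\|^2\le C/(nd).$$

The matrices $S_i=(w^{(i)}-1)v^{(i)}v^{(i)\top}-\mathbb ED$ are centred. By Lemma 1,

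$$\|\mathbb ES_i^2\|\le(d+1)\,\|\mathbb E[(w-1)^2vv^\top]\|\le C,\qquad\mathbb E\max_i\|S_i\|^2\le Cd\log d.$$

Since $n\ge d\log^2d$, (T2) gives $\|D-\mathbb ED\|=O_{\mathbb P}(\sqrt{\log d/n})$. In particular, $\|D\|=O_{\mathbb P}(d^{-1/2})$.

Now $\hat\Sigma_w^{-1}g-\hat\Sigma^{-1}g=-\hat\Sigma_w^{-1}D\hat\Sigma^{-1}g$, and

$$\|D\hat\Sigma^{-1}g\|\le\|D\|\,\|\hat\Sigma^{-1}-\mathrm{Id}\|\,\|g\|+\|D-\mathbb ED\|\,\|g\|+\|(\mathbb ED)g\|.$$

We conclude that

$$\|\hat\Sigma_w^{-1}g-\hat\Sigma^{-1}g\|=O_{\mathbb P}\Big(\frac{\sqrt{d\log d}}n+\frac1{\sqrt{nd}}\Big).\tag{1}$$

### B.2. Control of each coordinate

Each bound in this subsection fails with probability below any prescribed power of $1/d$, provided that $C$ is large enough. Since $\log n=O(\log d)$, we may take union bounds over rows and columns.

Fix $j\ge1$. Let $\varepsilon\in\{\pm1\}^n$ be column $j$ of the design. Let $U$ consist of the other $d$ columns, with rows $U_i^\top$, and let $H$ be the orthogonal projector onto their span. Write $\mathbf s=(s^{(i)})_{i\le n}$. The partial regression formula gives

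$$(\hat\Sigma^{-1}g)_j=\frac{ng_j-\varepsilon^\top H\mathbf s}{n-\varepsilon^\top H\varepsilon}.\tag{2}$$

*The diagonal of $H$ is nearly constant.* Let $B=U^\top U$ and $B_i=B-U_iU_i^\top$. By (T1), $B\succeq B_i\succeq\frac n4\mathrm{Id}$. The Sherman–Morrison formula gives $H_{ii}=\omega_i/(1+\omega_i)$, where $\omega_i=U_i^\top B_i^{-1}U_i$.

Condition on the other rows and multiply $U_i$ by an independent sign. Then (T3) gives $|\omega_i-\operatorname{tr}B_i^{-1}|\le C\sqrt{d\log d}/n$. The matrix $B_i^{-1}-B^{-1}$ has rank one and lies between $0$ and $B_i^{-1}$, so its trace is at most $4/n$. Hence all the $H_{ii}$ are within $C\sqrt{d\log d}/n$ of one another. Their mean is $d/n$, so

$$\max_i|H_{ii}-d/n|\le C\sqrt{d\log d}/n.\tag{3}$$

*Separating column $j$ from the residual.* Write $s=s'+v_js''$, where $s'$ and $s''$ are the conditional expectations of $s$ and $sv_j$ given the coordinates other than $j$. Both have bounded sub-Gaussian norm. The normal equations give $\mathbb Es''=0$ and $\mathbb E[s'v_l]=0$ for $l\ne j$.

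The sample vectors $\mathbf s',\mathbf s''$ are functions of $U$. Sub-Gaussian tail bounds give

$$\|\mathbf s''\|_\infty\le C\sqrt{\log d},\qquad\Big|\sum_i\mathbf s_i''\Big|+\|U^\top\mathbf s'\|_\infty\le C\sqrt{n\log d}.$$

In particular, $\|H\mathbf s'\|^2\le Cd\log d$. By (3),

$$\Big|\sum_iH_{ii}\mathbf s_i''\Big|\le\frac dn\Big|\sum_i\mathbf s_i''\Big|+C\sqrt{d\log d}\,\|\mathbf s''\|_\infty\le C\sqrt d\log d.\tag{4}$$

Now condition on $U$, and write

$$\varepsilon^\top H\mathbf s=\varepsilon^\top H\mathbf s'+\varepsilon^\top H\operatorname{diag}(\mathbf s'')\,\varepsilon.$$

The first term is at most $C\sqrt d\log d$ in absolute value, by Hoeffding's inequality. The matrix in the second term has Frobenius norm at most $C\sqrt{d\log d}$, operator norm at most $C\sqrt{\log d}$, and trace bounded by (4). By (T3), this term is also at most $C\sqrt d\log d$ in absolute value.

Finally, $\varepsilon^\top H\varepsilon\le2d$ by (T3), and $|g_j|\le C\sqrt{\log d/n}$. Substituting in (2),

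$$\max_{j\ge1}|(\hat\Sigma^{-1}g)_j-g_j|\le C\sqrt d\log d/n.$$

Together with (1), this proves the expansion.

### B.3. Euclidean error

The remainder of the expansion has Euclidean norm $o_{\mathbb P}(\sqrt{d/n})$. Moreover,

$$n\sum_{j\ge1}g_j^2=\frac dn\sum_i(s^{(i)})^2+\frac1n\sum_{i\ne i'}s^{(i)}s^{(i')}\sum_{j\ge1}v_j^{(i)}v_j^{(i')}.$$

The first term is $d(\sigma^2+o_{\mathbb P}(1))$. The second is centred, with variance at most $2\|\operatorname{Cov}(sv)\|_F^2\le Cd$. This completes the proof of Theorem 1. ∎

**Remark 1.** A fixed ridge penalty on the slopes changes the matrix of the normal equations by $O(1/n)$. It therefore changes $\hat\theta$ by $O_{\mathbb P}(1/n)$, and Theorems 1–3 are unaffected.

## C. Study of the display

Assume that $\liminf\sigma>0$. Put $Y_j=\sqrt n\,g_j/\sigma$ and $a=\sqrt{2\log d}$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

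**Lemma 3.** *Uniformly over $y_1,\dots,y_d\in[a-1,\infty]$,*

$$\mathbb P(Y_j\le y_j\text{ for all }j)=\prod_j\Phi(y_j)+o(1).$$

*Proof.* By (T4), we may replace $Y$ by a centred Gaussian vector with the same covariance, $\Lambda_{jl}=\mathbb E[s^2v_jv_l]/\sigma^2$. The diagonal entries equal one. Bessel's inequality gives

$$\sum_{j<l}\Lambda_{jl}^2\le\mathbb Es^4/\sigma^4\le C.$$

So only $O(1)$ indices belong to a pair with $|\Lambda_{jl}|>1/2$. Deleting them changes both sides by $o(1)$. For the other indices, use $\sum_{j<l}|\Lambda_{jl}|\le Cd$. Then (T5) bounds the error by

$$Cd\exp\big(-\tfrac23(a-1)^2\big)=d^{-1/3+o(1)}.\qquad∎$$

Define $a_*$ by $d\,\bar\Phi(a_*)=1$. Mills' ratio gives $a_*-a\to0$ and, uniformly for $|\delta|\le\delta_d\to0$,

$$d\,\bar\Phi(a_*+\delta)=(1+o(1))\,e^{-a\delta}.\tag{5}$$

By Theorem 1, uniformly in $j$,

$$\kappa(\hat\beta_j-\beta_j^f)=aY_j+o_{\mathbb P}(1).\tag{6}$$

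Lemma 3, (5) and (6) imply that, for any deterministic set $A$ with $|A|\ge cd$,

$$\max_{j\in A}\kappa(\hat\beta_j-\beta_j^f)=aa_*+O_{\mathbb P}(1).\tag{7}$$

No hypothesis on $\beta^f$ has been used so far.

**Proof of Theorem 2.** Let $b_j=\log(d\,Q(j))$. This differs from $\kappa\beta_j^f$ by a quantity independent of $j$, and the hypothesis gives $\max_j|b_j|=o(a)$. In particular, $\max_jQ(j)\to0$. By (6), LIME ranks the indices according to scores

$$T_j=a(Y_j-a_*)+b_j+o_{\mathbb P}(1).$$

By (5), for fixed $y\in\mathbb R$ and any set $A$,

$$\sum_{j\in A}\bar\Phi\Big(a_*+\frac{y-b_j}{a}\Big)=(1+o(1))\,e^{-y}Q(A).$$

Lemma 3 now gives the following fact. Take a partition into a fixed number of classes whose $Q$-masses converge. Then the variables $\exp(-\max_{j\in A}T_j)$, one for each class $A$, converge jointly to independent exponential variables whose rates are the limit masses. A zero rate means the value $+\infty$. Hence, in the limit, the best classes are drawn successively without replacement, with probabilities proportional to their masses.

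Let $A_1,\dots,A_k$ be arbitrary sets depending on $d$. They generate at most $2^k$ atoms, and along a subsequence the masses of these atoms converge. Fix $M>k$. Give each index a uniform label in $\{1,\dots,M\}$, independently of everything else, and split each atom by label. Since $\max_jQ(j)\to0$, the mass of each class converges in probability to $1/M$ times the limit mass of its atom.

The labels are independent of the display. So, except with probability $k^2/M$, the highlighted indices have distinct labels, and their classes are then the $k$ best classes in order. Every class has limit mass at most $1/M$. Hence drawing $k$ classes without replacement differs from drawing them independently by at most $k^2/M$ in total variation.

The error in the theorem therefore has upper limit at most $2k^2/M$. Let $M\to\infty$. Since the sets were arbitrary, the convergence is uniform.

For the last assertion, condition on the first run. Its display has $Q$-mass at most $k\max_jQ(j)\to0$. ∎

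## D. Study of generic segmentations

**Proof of Proposition 2.** Add one vertex for each side of $R$ to the adjacency graph. This gives a triangulated quadrilateral. By the Hex theorem, there is either an on path from left to right or an off path from top to bottom, and never both. Thus

$$f_\leftrightarrow(z)=1-f_\updownarrow(\mathbf 1-z).$$

Since $\mathbf 1-z$ has the same law as $z$, the two vectors $I$ coincide. Apply Proposition 1(b). ∎

**Proof of Proposition 3.** *An exact identity.* By inclusion–exclusion, the bright set has Euler characteristic

$$\mathcal X(z)=\sum_jz_j-\sum_{\text{adjacent pairs}}z_jz_l+\sum_{\text{triple points}}z_jz_lz_m,$$

where the sums run over the superpixels of $R$. An inner superpixel has $\deg_j$ triple points on its boundary. Hence $\mathbb E\Delta_j\mathcal X=1-\deg_j/2+\deg_j/4$.

The Euler characteristic is also the number of components minus the number of holes. The holes are the off clusters that do not touch $\partial R$. If $f_\partial(z)$ counts the on clusters touching $\partial R$, then

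$$\mathcal X(z)=f_\#(z)-f_\#(\mathbf 1-z)+f_\partial(\mathbf 1-z).$$

For inner $j$, let $m_j$ be the number of on clusters touching $\partial R$ that are adjacent to $j$ when $j$ is switched off. Then $\Delta_jf_\partial=-(m_j-1)_+$. Applying $\mathbb E\Delta_j$ to the last display gives

$$\mathbb E\Delta_jf_\#=\frac{4-\deg_j}8-\frac12\,\mathbb E(m_j-1)_+.\tag{8}$$

*The correction is small.* For a set $A$ of superpixels, let $W(A)=\sum_{j\in A,\ j\text{ inner}}(2z_j-1)$. For each on cluster $\mathcal C$ touching $\partial R$, let $\bar{\mathcal C}$ be the cluster together with its neighbours in $R$. Counting multiplicities,

$$W\Big(\bigcup_{\mathcal C}\bar{\mathcal C}\Big)-\sum_{\mathcal C}W(\bar{\mathcal C})=\sum_{j\text{ inner}}(1-z_j)(m_j-1)_+.$$

An inner $j$ belongs to the union exactly when $m_j\ge1$, and $m_j$ is independent of $z_j$. So the first term has mean zero, and

$$\frac12\sum_{j\text{ inner}}\mathbb E(m_j-1)_+\le\mathbb E\sum_{\mathcal C}|W(\bar{\mathcal C})|.\tag{9}$$

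Explore the cluster of a given boundary superpixel one site at a time. The revealed signs are independent and fair. Thus $W(\bar{\mathcal C})$ is the value of a simple random walk at a time at most $|\bar{\mathcal C}|$. By Hoeffding's inequality and a union bound over starting points and times, with probability at least $1-2d^{-2}$ every such cluster satisfies

$$|W(\bar{\mathcal C})|\le\sqrt{8|\bar{\mathcal C}|\log d}.$$

There are at most $d_\partial$ such clusters. By planarity, $\sum|\bar{\mathcal C}|\le d+\sum_j\deg_j\le7d$. Cauchy–Schwarz now bounds (9) by $\sqrt{56\,d_\partial d\log d}+14/d$.

*The weights.* The Efron–Stein inequality gives $\operatorname{Var}f_\#\le\frac14\sum_j\max(1,\deg_j)^2\le C(1+\deg_{\max})d$. By Proposition 1(b), $\|\beta^{f_\#}-I\|_1\le C\sqrt{\operatorname{Var}f_\#}$. Combine this with (8) and (9). ∎

## E. Study of hexagonal superpixels

Here $f=f_\leftrightarrow$. Put $\ell=1/h\asymp\sqrt d$, and measure the radii of annuli in lattice units. For $c_j\in R$, let $r_j$ be one plus the distance from $c_j$ to $\partial R$ in these units. For $c_j\notin R$, we have $I_j(p)=0$.

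A pivotal site has four alternating *arms*: on paths to the left and right sides, and off paths to the top and bottom. We bound its probability by a product of arm probabilities in disjoint annuli. An annulus whose radii are in the wrong order is omitted, at the cost of a constant.

### E.1. Proof of Proposition 4

*Interior.* Let $\varphi$ map the unit disc conformally onto the interior of $R$, sending $0$ to its centre. Let $\zeta_1,\dots,\zeta_4$ be the preimages of the corners. The Schwarz–Christoffel formula gives, for $u=\varphi(\zeta)$,

$$\rho(u)=(1-|\zeta|^2)\,|\varphi'(\zeta)|=|\varphi'(0)|\,(1-|\zeta|^2)\prod_{m=1}^4|\zeta-\zeta_m|^{-1/2}.\tag{10}$$

An automorphism of the disc sending $\zeta$ to $0$ multiplies $|\zeta_m-\zeta_{m'}|$ by

$$\frac{1-|\zeta|^2}{|\zeta-\zeta_m|\,|\zeta-\zeta_{m'}|}.$$

The product in (P1) is therefore a constant times $(1-|\zeta|^2)^2\prod_m|\zeta-\zeta_m|^{-1}$, that is, a constant times $\rho(u)^2$. Hence $d^{5/8}I_j\to K\rho(u)^{3/4}$ whenever $c_j$ tends to an interior point $u$. Since this holds along every such sequence, the convergence is locally uniform.

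*Boundary.* We use the standard decomposition (see Garban and Steif, 2014). Project $c_j$ onto the nearest side, and let $r'$ be one plus the distance from the projection to the other three sides. A pivotal site requires:

- four arms around $c_j$, up to radius of order $r_j$;
- three arms in a half-annulus around the projection, with radii of order $r_j$ and $r'$;
- two arms in a quarter-annulus around the nearest corner, with radii of order $r'$ and $\ell$.

By (P2), the second event has exponent $2$. Two independent mirror copies of the third event give four arms in a half-annulus, so its exponent is at least $5/3$. Both exponents exceed $3/2$. With (P3) for the first event,

$$I_j\le Cr_j^{-5/4}(r_j/\ell)^{3/2}=C\ell^{-5/4}(r_j/\ell)^{1/4}.$$

By Koebe's theorem, $\rho$ also tends to zero at $\partial R$. So the convergence is uniform over all $j$. Proposition 1(b) transfers it to $\beta^f$, with an error $O(d^{-13/16})=o(d^{-5/8})$.

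*Remaining claims.* We now have $\|\beta^f\|\to0$, and $w\to1$ in $L^4$. Since $\mathbb Es=0$, it follows that $\theta_0=\mathbb Ef+o(1)$. Hence $\sigma^2=\operatorname{Var}f+o(1)\to q(1-q)$.

By central symmetry, the preimages of the corners are $\pm\zeta_1,\pm\zeta_2$, with $\zeta_1^2\ne\zeta_2^2$. For $\zeta\ne0$, we have $|\zeta^2-\zeta_1^2|\,|\zeta^2-\zeta_2^2|>(1-|\zeta|^2)^2$. By (10), the centre is the unique maximizer of $\rho$. ∎

### E.2. Proof of Theorem 3

If $t<\infty$, Proposition 4 gives $\sqrt n\max_j|\beta_j^f|=O(1/\sqrt{\log d})$. It also gives, uniformly in $j$,

$$\kappa\beta_j^f=K\sqrt{\frac t{2q(1-q)}}\,\rho(c_j)^{3/4}+o(1).$$

Apply Theorem 2 to the sets of indices whose centres lie in $k$ given rectangles. Their $Q$-masses are ratios of Riemann sums, and (a) follows.

For (b), fix an open disc around the centre of $R$. There is a smaller disc on which $\rho^{3/4}$ exceeds its supremum outside the first disc by a positive constant. Split the superpixels of the smaller disc into $k$ classes, each of size at least $cd$.

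By (7), the maximum of $\kappa(\hat\beta_j-\beta_j^f)$ on each class is within $O_{\mathbb P}(1)$ of its maximum over the whole image. The gap in $\kappa\beta_j^f$ between the smaller disc and the outside of the first is at least $c\kappa d^{-5/8}$, which tends to infinity. With probability tending to one, each class therefore contains an index that beats every index outside the first disc. This proves (b).

Finally, $\|\beta^f\|^2\sim d^{-1/4}K^2\int\rho^{3/2}$ by Proposition 4. Part (c) follows from Theorem 1. ∎

### E.3. Proof of Theorem 4

We have $\gamma\to0$, $p_\nu-1/2\asymp\gamma$, and $\|I\|\asymp\ell^{-1/4}$. By (P3), the length $L=L(p_\nu)$ satisfies

$$(\ell/L)^{3/4}\asymp\gamma\ell^{3/4}\asymp(\nu d^{5/16})^{-2}.$$

**(a)** Here $\ell=o(L)$, so (P3) applies at all scales of the image for every $p\in[1/2,p_\nu]$. Use four arms up to scale $r_j$, and two half-plane arms from there to scale $\ell$. This gives

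$$I_j(p)\le Cr_j^{-1/4}\ell^{-1}.\tag{11}$$

Fix $\eta>0$. By (11), the sites with $r_j\le\eta\ell$ contribute at most $C\sqrt\eta\,\ell^{-1/2}$ to $\|I(p)\|^2$.

For the other sites we follow Kesten (1987) and differentiate:

$$I_j'(p)=\sum_{l\ne j}\mathbb E_p\Delta_l\Delta_jf.$$

If $\Delta_l\Delta_jf\ne0$, then each of $j,l$ is pivotal for some state of the other. Let $m$ be their distance.

- If $m\le\eta\ell/4$, there are four arms around each site up to radius $m/3$, and four arms around $j$ from radius $2m$ to radius $\eta\ell/2$. This has probability at most $C_\eta m^{-5/4}\ell^{-5/4}$.
- If $m>\eta\ell/4$, apply the argument for (11) inside the disjoint discs of radius $\eta\ell/10$ around the two sites. The probability is at most $C_\eta\ell^{-5/4}r_l^{-1/4}\ell^{-1}$.

Summing over $l$ gives $|I_j'(p)|\le C_\eta\ell^{-1/2}$. Hence $|I_j(p_\nu)-I_j|\le C_\eta\gamma\ell^{-1/2}=o(\ell^{-5/4})$, uniformly over these sites.

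Letting $d\to\infty$ and then $\eta\to0$ gives $\|I(p_\nu)-I\|=o(\ell^{-1/4})$. Proposition 1(a) adds an error $O(\gamma)=o(\ell^{-3/4})$.

**(b)** Here $L=o(\ell)$. Use the arm estimates only up to scale $L$. A pivotal site also has an off arm crossing an annulus with radii $c\ell$ and $2c\ell$. By (P3),

$$I_j(p_\nu)\le C\big(L^{-5/4}+r_j^{-1/4}L^{-1}\big)e^{-c\ell/L}.$$

Summing the squares,

$$\|I(p_\nu)\|^2\le C\ell^{-1/2}(\ell/L)^{5/2}e^{-c\ell/L}=o(\ell^{-1/2}).$$

If $f=0$, an off path joins the top and bottom of $R$, and so crosses one of a bounded number of such annuli. Thus $\operatorname{Var}_{p_\nu}f\le Ce^{-c\ell/L}$. The error in Proposition 1(a) is then at most $CL^{-3/4}e^{-c\ell/L}=o(\ell^{-3/4})$. ∎

## F. Technical results

### F.1. Probability tools

**(T1)** (Vershynin, 2018, Theorem 4.6.1.) If $V$ is an $n\times m$ matrix of i.i.d. signs with $n\ge m$, then $\|V^\top V/n-\mathrm{Id}\|\le C\sqrt{m/n}$ with probability at least $1-2e^{-m}$.

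**(T2)** (Tropp, 2016.) For independent centred symmetric $m\times m$ matrices $S_i$, with $m\ge2$,

$$\mathbb E\Big\|\sum_iS_i\Big\|\le C\sqrt{\log m}\,\Big\|\sum_i\mathbb ES_i^2\Big\|^{1/2}+C\log m\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

**(T3)** (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1.) For a vector $\varepsilon$ of i.i.d. signs and a fixed matrix $A$, with probability at least $1-2e^{-y}$,

$$|\varepsilon^\top A\varepsilon-\operatorname{tr}A|\le C(\sqrt y\,\|A\|_F+y\|A\|).$$

**(T4)** (Chernozhukov et al., 2017, Proposition 2.1.) Take $n$ i.i.d. centred vectors in $\mathbb R^d$ whose coordinates have unit variance and bounded sub-Gaussian norm. Uniformly over rectangles, the law of their sum divided by $\sqrt n$ differs from the centred Gaussian law with the same covariance by at most $C(\log^7(dn)/n)^{1/6}$.

**(T5)** (Leadbetter et al., 1983, Theorem 4.2.1.) For a centred Gaussian vector $G$ with unit variances and correlations $|\Lambda_{jl}|\le1/2$,

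$$\Big|\mathbb P(G_j\le y_j\text{ for all }j)-\prod_j\Phi(y_j)\Big|\le C\sum_{j<l}|\Lambda_{jl}|\,e^{-(y_j^2+y_l^2)/3}.$$

### F.2. Site percolation on the triangular lattice

**(P1)** (Smirnov, 2001; Camia and Feng, 2024, Corollary 1.7; Du et al., 2022, Theorem 1.3.) At $p=1/2$, the crossing probability of $R$ converges to some $q\in(0,1)$. If $c_j$ tends to an interior point $u$ of $R$, then

$$h^{-5/4}I_j\to C_0\,\rho(u)^{-5/4}\prod_{m<m'}|\zeta_m(u)-\zeta_{m'}(u)|^{1/3}.$$

Here $C_0>0$ is a lattice constant, and the $\zeta_m(u)$ are the images of the four corners under a conformal map from $R$ to the unit disc sending $u$ to $0$.

**(P2)** (Smirnov and Werner, 2001.) At $p=1/2$, the probability that $m$ disjoint arms with prescribed states cross a half-annulus with radii $r<r'$ is at most $C_{m,\epsilon}(r/r')^{m(m+1)/6-\epsilon}$, for every $\epsilon>0$.

**(P3)** (Kesten, 1987; Nolin, 2008; Werner, 2009. The exact powers use Du et al., 2022.) There is a length $L(p)\asymp(p-1/2)^{-4/3}$, infinite at $p=1/2$, with the following properties, uniformly for $p\in[1/2,3/4]$.

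- For $1\le r\le r'\le L(p)$, four alternating arms cross the annulus with radii $r,r'$ with probability at most $C(r/r')^{5/4}$.
- In the same range, an on arm and an off arm cross the half-annulus with probability at most $Cr/r'$.
- For every $r\ge1$, an off path crosses the annulus with radii $r,2r$ with probability at most $Ce^{-cr/L(p)}$.
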